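\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exe}[thm]{Example}
\newtheorem{rmq}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Hr}{\mathcal{H}}
\newcommand{\Lr}{\mathcal{L}}
\newcommand{\Nr}{\mathcal{N}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\Qr}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LA}{\mathrm{LA}}
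\newcommand{\res}{\mathrm{res}}
\newcommand{\pen}{\mathrm{pen}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}

\title{A sharp gradient threshold for the losses of deep solvers of quadratic ergodic BSDE systems with an Ornstein--Uhlenbeck factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Broux-Quemerais, Kaakai, Matoussi and Sabbagh recently proposed two neural solvers for the systems of ergodic BSDEs that represent regime-switching forward utilities. We determine how steep a candidate may be if a small loss is to certify it. The factor is a reversible Ornstein--Uhlenbeck process with slowest rate $\mu$. The generators are $\frac a2|z|^2$ plus regime-dependent affine terms satisfying the usual Lipschitz conditions, and the losses are taken without sampling or time-discretization error. Among candidates with loss at most $\eps^2$ and gradient at most $\ell\sqrt{\log(1/\eps)}$, the worst error on the ergodic cost has a transition at $\ell_c=\sqrt{8\mu}/a$. Below $\ell_c$ it is at most $\eps^{1-o(1)}$. Above $\ell_c$ it is equivalent to $\frac a2\ell(\ell-\ell_c)\log(1/\eps)$, so it diverges as the loss tends to zero. This holds for the Deep Galerkin residual in every dimension and for the locally additive loss in dimension one. The coupling penalty of the Galerkin solver does not move the threshold when the terms linear in $z$ are common to all regimes. In dimension one and without a gradient bound, every constant above the true cost is attained with zero residual and zero locally additive loss.
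\end{abstract}

\section*{Introduction}

This paper asks what a small training loss proves about a numerical solution of a system of ergodic backward stochastic differential equations (eBSDEs). Scalar eBSDEs go back to \cite{FHT09}, and they describe homothetic forward utilities in factor models \cite{LZ17}. When the market switches between finitely many regimes, they are replaced by the quadratic systems of Hu, Liang and Tang \cite{HLT20}. The unknowns are functions $(y^i,z^i)$ of the factor, one pair for each regime, and a single ergodic cost $\lambda$. The solution is unique in a class where $z$ is bounded.

Numerical schemes for scalar eBSDEs were given in \cite{BQKMS24} and \cite{GRS24}. For systems, Broux-Quemerais, Kaakai, Matoussi and Sabbagh \cite{BQKMS26} propose two solvers. Their Deep Galerkin Method (DGM), after \cite{SS18}, minimizes the PDE residual in $L^2(\nu)$, where $\nu$ is the invariant law of the factor, and computes $\lambda$ as a $\nu$-average. Their locally additive solver (LAeBSDE) minimizes the defect in the BSDE up to a return time of the factor. Both perform well in the reported experiments. The natural next step would be an a posteriori estimate, bounding the error by the loss as in the finite-horizon theory of \cite{HL20}.

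Several obstructions to such estimates are known. Ergodic Bellman equations on the whole space are typically solvable for a half-line of constants; see \cite{KS06,Ich11}, and \cite{ABR21} for linearly coupled systems with coercive costs. Examples of eBSDE solutions outside the uniqueness class appear in \cite{HLT20}. Neural solvers for Bellman equations can converge to an unintended solution \cite{YMA25}, a zero residual need not select the viscosity solution \cite{ETO26}, and $L^2$ residuals can be too weak in high dimension \cite{WLHW22}. In the positive direction, residual-to-error bounds hold under a priori bounds on the network, for discounted equations \cite{KKKC25} and for finite-horizon equations on $\R^d$ \cite{Nak26}. These bounds use the discount or the finite horizon to damp the influence of remote regions, and an ergodic problem has neither. To our knowledge, the size of the a priori bound that an ergodic problem requires has not been identified, even for one regime.

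\paragraph{Objective and contributions.}
We identify it for a reversible Ornstein--Uhlenbeck factor with slowest rate $\mu$, and for generators with leading term $\frac a2|z|^2$ (Assumption \ref{ass}). This is the form of the one-factor power utility models tested in \cite{BQKMS26}. All losses are exact expectations in continuous time.

Our main contribution is Theorem \ref{thm:main}. Consider the candidates with squared residual at most $\eps^2$ and gradient at most $\ell\sqrt{\log(1/\eps)}$, and set $\ell_c=\sqrt{8\mu}/a$. For every model of our class, in every dimension, their worst error on the ergodic cost is
\[
(\chi+o(1))\,\eps\quad\text{if }\ell<\ell_c,\qquad\qquad
\Big(\frac a2\,\ell(\ell-\ell_c)+o(1)\Big)\log\frac1\eps\quad\text{if }\ell\ge\ell_c .
\]
The constant $\chi$ does not depend on $\ell$. In dimension one the LAeBSDE loss has the same threshold and the same divergence. So does the DGM loss with its coupling penalty, in every dimension, provided that the terms linear in $z$ are common to all regimes. It also follows that the best constant in an estimate of the error by the residual norm, for $L$-Lipschitz candidates, is $\exp((1+o(1))a^2L^2/(8\mu))$.

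The value of $\ell_c$ can be guessed from the equation $\frac12p'-\mu vp+\frac a2p^2=\lambda$ for $p=y'$. For large $v$ it has two branches, $p\approx0$ and $p\approx2\mu v/a$. A loss of size $\eps^2$ only sees the region $\mu v^2\le2\log(1/\eps)$, and at the edge of this region the second branch has height $\ell_c\sqrt{\log(1/\eps)}$. Two things have to be proved. The second branch must be constructed for any coupled system, with the right gradient bound. Every other way of deceiving the loss must be excluded below the threshold, although the residual is only controlled in $L^2(\nu)$.

Our second contribution concerns unconstrained candidates. In dimension one we adapt the classical half-line construction, and show that every $\lambda$ above the true cost gives an exact zero of the residual and of the LAeBSDE loss (Theorem \ref{thm:zeros}). Hence the uniqueness part of \cite[Theorem 2.1]{BQKMS26} cannot be extended from bounded $z$ to the integrability class named in its statement. We also show that a simple change of objective restores uniqueness in every dimension (Corollary \ref{cor:fix}).

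\medskip
Section \ref{s:1} presents the system, the losses and an identity for the error on the ergodic cost. Section \ref{s:2} contains the exact zeros, the threshold theorem and its proof. Section \ref{s:3} returns to forward utilities and examines the coupling penalty on a test market of \cite{BQKMS26}.

\medskip
\noindent\textbf{Notations:}
We set $\I=\{1,\dots,I\}$. For functions with components indexed by $\I$, we write $\langle g,h\rangle=\sum_i\int g^i\cdot h^i\,d\nu$ and $\|g\|^2=\langle g,g\rangle$, and $L^2$ is the associated space. A scalar is identified with the vector having all components equal to it, and products are taken componentwise. The constants $c,C>0$ may change from line to line. They depend on the model and on parameters that are held fixed, never on $\eps$. We write
\[
n=\sqrt{\log(1/\eps)},
\]
and $X\lessapprox Y$ means that, for each $\eta>0$, $X\le\eps^{-\eta}Y$ when $\eps$ is small. Thus powers of $n$ and factors $e^{o(n^2)}$ are $\lessapprox1$.

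\section{System of ergodic BSDEs and loss functions}\label{s:1}

Let $W$ be a $d$-dimensional Brownian motion. The factor solves
\[
dV_t=-AV_t\,dt+dW_t,\quad V_0=v_0,\qquad A=\diag(\mu_1,\dots,\mu_d),\quad 0<\mu:=\mu_1\le\dots\le\mu_d .
\]
Any nondegenerate reversible Ornstein--Uhlenbeck process takes this form after an affine change of variables and a rotation of $W$, which leave $|z|$ unchanged. The generator is $\Lr=\frac12\Delta-Av\cdot\nabla$. The invariant law $\nu$ has density proportional to $e^{-U}$, where $U(v)=v\cdot Av$. We consider the system
\begin{equation}\label{eq:ebsde}
dY^i_t=-\big(F^i(V_t,Z^i_t)+G^i(Y_t)-\lambda\big)dt+Z^i_t\cdot dW_t,\qquad t\ge0,\quad i\in\I,
\end{equation}
under the following assumption, which is in force throughout.

\begin{ass}\label{ass}
The generators and the coupling terms are
\[
F^i(v,z)=\frac a2|z|^2+b^i(v)\cdot z+f^i(v),\qquad G^i(y)=\sum_{j\ne i}q^{ij}\big(e^{y^j-y^i}-1\big),
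\]
with $a>0$ and $q^{ij}\ge q_{\min}>0$. Moreover $|b^i|\le B$, $|f^i|\le K$, and $b^i,f^i$ are $C_v$-Lipschitz with $C_v<\mu$.
\end{ass}

By \cite[Theorem 3.2]{HLT20}, restated as \cite[Theorem 1.2]{BQKMS26}, system \eqref{eq:ebsde} has a Markovian solution $(y_*(V),z_*(V),\lambda_*)$ such that $y_*^1(v_0)=y_0$, $y_*$ has at most linear growth, $z_*$ is bounded and $|y_*^i-y_*^j|\le C_Y$. It is unique in this class. The constant $C_Y$ is explicit, and we only use that $C_Y\ge K/q_{\min}$. Since $\Lr y_*$ is a bounded function in the sense of distributions, elliptic regularity and It\^o's formula give $z_*=\nabla y_*$ and $y_*\in C^2$. Thus $\Hr(y_*)=\lambda_*$, where
\[
\Hr^i(y)=\Lr y^i+F^i(\cdot,\nabla y^i)+G^i(y).
\]

\subsection{Loss functions}

Let $\Cr$ be the set of $y\in C^2(\R^d;\R^I)$ such that $y^1(v_0)=y_0$, $\nabla y$ has at most linear growth and $G(y)\in L^2$. Let $\Cr_L$ be the subset where $|\nabla y^i|\le L$ for all $i$. The normalization terms in the losses of \cite{BQKMS26} vanish on $\Cr$, and the other terms are unchanged when a scalar is added to $y$.

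\paragraph{Deep Galerkin loss.}
The estimated cost, the squared residual and the coupling penalty of \cite[Section 2.3]{BQKMS26} are
\begin{gather*}
\lambda(y)=\frac1I\sum_i\int\big(F^i(\cdot,\nabla y^i)+G^i(y)\big)d\nu,\qquad J(y)=\|\Hr(y)-\lambda(y)\|^2,\\
\Pen(y)=\sum_i\int\Big(\sum_{j\ne i}\big(|y^i-y^j|-C_Y\big)_+\Big)^2d\nu .
\end{gather*}
The DGM loss is $J+\Pen$. If $y\in\Cr$ and $\Hr(y)\in L^2$, an integration by parts against cutoff functions gives $\int\Lr y^i\,d\nu=0$. Therefore
\begin{equation}\label{eq:mean}
\lambda(y)=\frac1I\langle\Hr(y),1\rangle,\qquad J(y)=\min_{\lambda\in\R}\|\Hr(y)-\lambda\|^2 .
\end{equation}

\paragraph{Locally additive loss.}
Here $d=1$, as in \cite[Section 2.2]{BQKMS26}. Fix $T_0>0$ and let $\tau=\inf\{t>T_0:V_t=v_0\}$. For $y\in\Cr$, a continuous $z:\R\to\R^I$ and $\lambda\in\R$, set
\begin{gather*}
D_t=y(V_t)-y(v_0)+\int_0^t\big(F(V_s,z(V_s))+G(y(V_s))-\lambda\big)ds-\int_0^tz(V_s)\,dW_s,\\
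J_\LA(y,z,\lambda)=\e\Big[|D_\tau|^2+\int_0^\tau|D_t|^2dt\Big].
\end{gather*}
The solver sums an Euler approximation of $|D_t|^2$ over a time grid ending at the return time. Our $J_\LA$ keeps the terminal term and replaces the rest of the sum by an integral. We use two standard facts: $\tau$ has an exponential moment of some positive order, and, since $V$ regenerates at $\tau$,
\begin{equation}\label{eq:cycle}
\e\int_0^\tau g(V_t)\,dt=\e[\tau]\int g\,d\nu\qquad\text{for all measurable }g\ge0 .
\end{equation}

The next lemma shows that a gradient bound and a moderate residual control the gaps between regimes. We therefore never need to assume that these gaps are bounded. Except for the LAeBSDE loss, we use it with $\tilde y=y$ and $z=\nabla y$.

\begin{lem}\label{lem:local}
Let $M,N\ge1$, $|x|\le MN$, and let $\mathcal B$ be the ball with center $x$ and radius $1/N$. Let $y,\tilde y$ be $C^2$ and $z$ be continuous on $\mathcal B$, with $|\nabla y^i|\le MN$, $|z^i|\le MN$ and $N^d\int_{\mathcal B}|\nabla\tilde y^i|\,dv\le MN$. Set $R=\Lr\tilde y+F(\cdot,z)+G(y)-\lambda$. Then
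\[
|\lambda|+\max_{i,j}e^{y^j(x)-y^i(x)}\le C_M\Big(N^2+N^d\int_{\mathcal B}|R|\,dv\Big).
\]
\end{lem}

\begin{proof}
Call $\varrho$ the quantity in parentheses. Let $\varphi$ be a smooth probability density supported in the open unit ball, and $\varphi_N=N^d\varphi(N(\cdot-x))$. One integration by parts gives $|\int\varphi_NG^i(y)\,dv-\lambda|\le C_M\varrho$ for each $i$. On $\mathcal B$, the differences $y^j-y^i$ stay within $2M$ of their values at $x$. If $i$ maximizes $y^i(x)$, then $|G^i(y)|\le C_M$ on $\mathcal B$, which bounds $\lambda$. For any $i\ne j$ we have $G^i(y)\ge q_{\min}e^{-2M}e^{y^j(x)-y^i(x)}-C$ on $\mathcal B$, which gives the other bound.
\end{proof}

\subsection{Representation of the error on the ergodic cost}

Set $\beta^i=b^i+a\nabla y^i_*$ and $c^{ij}=q^{ij}e^{y_*^j-y_*^i}$ for $j\neq i$. These functions are bounded, and the $c^{ij}$ are bounded away from zero. Expanding around $y_*$ gives
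\[
\Nr(w):=\Hr(y_*+w)-\lambda_*=\A w+\Qr(w),
\]
where
\begin{align*}
(\A w)^i&=\Lr w^i+\beta^i\cdot\nabla w^i+\sum_{j\ne i}c^{ij}(w^j-w^i),\\
\Qr^i(w)&=\frac a2|\nabla w^i|^2+\sum_{j\ne i}c^{ij}\big(e^{w^j-w^i}-1-(w^j-w^i)\big)\ \ge0 .
\end{align*}
The operator $\A$ generates a switching diffusion. The next lemma describes its invariant density and is proved in Appendix \ref{app}.

\begin{lem}\label{lem:m}
There is $m=(m^i)_{i\in\I}$ with $m^i>0$, $\langle1,m\rangle=1$, and $m^i,1/m^i\in L^p(\nu)$ for all $p<\infty$, such that the closure of $\A(C^2_c)$ in $L^2$ is $\{g:\langle g,m\rangle=0\}$. Moreover
\[
\chi:=\|m-1/I\|\le\exp\big(\|\beta\|_\infty^2/\mu\big),\qquad\text{where }\|\beta\|_\infty=\sup_{i,v}|\beta^i(v)| .
\]
\end{lem}

\begin{prop}\label{prop:id}
Let $y\in\Cr$ with $J(y)<\infty$, and $R=\Hr(y)-\lambda(y)$. Then $|\langle R,m\rangle|\le\chi\sqrt{J(y)}$ and
\begin{equation}\label{eq:id}
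\lambda(y)-\lambda_*+\langle R,m\rangle=\langle\Qr(y-y_*),m\rangle .
\end{equation}
If $0\le\chi'<\chi$, there are $\chi''>\chi'$, $L<\infty$ and $(y_t)_{0<t<1}$ in $\Cr_L$ such that, as $t\to0$,
\begin{equation}\label{eq:sharpchi}
\lambda(y_t)=\lambda_*-\chi''t+O(t^2),\qquad\sqrt{J(y_t)}=t+O(t^2).
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:mean}, $\langle R,1\rangle=0$, so the first bound is the Cauchy--Schwarz inequality. Let $w=y-y_*$, and let $\zeta_r\uparrow1$ be smooth cutoffs with uniformly bounded first and second derivatives. Since $w$ and $\nabla w$ grow polynomially,
\[
0=\langle\A(\zeta_rw),m\rangle=\langle\zeta_r\Nr(w),m\rangle-\langle\zeta_r\Qr(w),m\rangle+o(1).
\]
Dominated and monotone convergence give \eqref{eq:id}.

The function $g=(m-1/I)-\chi^2$ is orthogonal to $m$. Its mean $\frac1I\langle g,1\rangle$ is $-\chi^2$, and its distance to the constants is $\chi$. We approximate $g/\chi$ by Lemma \ref{lem:m} and rescale. This gives $\phi\in C^2_c$ such that $\A\phi$ has distance $1$ to the constants and mean $-\chi''<-\chi'$. Take $y_t=y_*+t(\phi-\phi^1(v_0))$. Then $\Hr(y_t)=\lambda_*+t\A\phi+O(t^2)$ uniformly, and \eqref{eq:mean} gives \eqref{eq:sharpchi}.
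\end{proof}

Identity \eqref{eq:id} is a form of the classical duality for principal eigenvalues \cite{DV75}. It shows that $\lambda(y)\ge\lambda_*-\chi\sqrt{J(y)}$, so a small residual can only hide a large error in the upward direction. Its right-hand side vanishes only when $y=y_*$. Together with \eqref{eq:sharpchi}, this proves the following.

\begin{coro}\label{cor:fix}
Let $\gamma>0$. If $\gamma\ge\chi$, then $y_*$ is the unique minimizer of $\lambda(y)+\gamma\sqrt{J(y)}$ over $\Cr$. If $\gamma<\chi$, it is not a minimizer.
\end{coro}

\section{What a small loss can certify}\label{s:2}

The constructions of this section start from a Dirichlet problem on the slab $S_r=\{|v_1|<r\}$.

\begin{lem}\label{lem:slab}
Let $\underline y\le\overline y$ be bounded $C^2$ functions from $\overline{S_r}$ to $\R^I$, equal on $\partial S_r$, with $\Hr(\overline y)\le\lambda\le\Hr(\underline y)$. Then $\Hr(y)=\lambda$ has a solution $y\in C^2(S_r)\cap C(\overline{S_r})$ with $\underline y\le y\le\overline y$.

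Suppose in addition that $b^1=\dots=b^I$, that $|\overline y^i-\overline y^j|\le C_Y$, and that $\nabla y$ is bounded, which is automatic if $d=1$. Then $|y^i-y^j|\le C_Y$.
\end{lem}

\begin{proof}
For $u^i=e^{ay^i}$ the system reads
\[
\Lr u^i+b^i\cdot\nabla u^i+au^i\Big(f^i-\lambda+\sum_{j\ne i}q^{ij}\big((u^j/u^i)^{1/a}-1\big)\Big)=0 .
\]
It is semilinear. Its reaction term is nondecreasing in $u^j$ for $j\ne i$, and Lipschitz between the positive barriers $e^{a\underline y}$ and $e^{a\overline y}$. Monotone iteration \cite[Chapter 8]{Pao92} therefore gives a solution between the barriers on each smooth bounded subdomain. We exhaust $S_r$ and pass to the limit by interior estimates. The barriers give continuity at the boundary.

Suppose that $\sup(y^i-y^j)>C_Y+c$ for some $c>0$. For small $\eta>0$, maximize $y^i(v)-y^j(v)-\eta|v|^2$ over $(v,i,j)$. The maximum is interior. At that point $y^i$ is the largest component, $y^j$ is the smallest, and $\varkappa:=y^i-y^j>C_Y+c$. Also $\nabla y^i-\nabla y^j=2\eta v\to0$ as $\eta\to0$, and $\Lr(y^i-y^j)\le d\eta$. Subtracting the two equations gives
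\[
0\le o(1)+2K+q_{\min}(e^{-\varkappa}-1)-q_{\min}(e^{\varkappa}-1)\le o(1)+2K-2q_{\min}\varkappa .
\]
This contradicts $C_Y\ge K/q_{\min}$.
\end{proof}

\subsection{Exact zeros of the losses}

\begin{thm}\label{thm:zeros}
Let $d=1$. The system $\Hr(y)=\lambda$ has a $C^2$ solution on $\R$ if and only if $\lambda\ge\lambda_*$. For each such $\lambda$ there is a solution $y_\lambda\in\Cr$, and
\[
\lambda(y_\lambda)=\lambda,\qquad J(y_\lambda)=0,\qquad J_\LA(y_\lambda,y_\lambda',\lambda)=0 .
\]
If $b^1=\dots=b^I$, it can be chosen with $\Pen(y_\lambda)=0$.
\end{thm}

\begin{rmq}
Each triple $(y_\lambda(V),y'_\lambda(V),\lambda)$ solves \eqref{eq:ebsde} on $[0,\tau]$, with $Y_\tau=Y_0$ and $Y^1_0=y_0$. Suppose that $\e[e^{\Gamma\tau}]<\infty$. All moments of $\sup_{t\le\tau}|V_t|$ are finite \cite[Lemma 1.1]{BQKMS26}, so H\"older's inequality gives
\[
\e\Big[\sup_{t\le\tau}e^{\gamma t}|Y_t|^2+\int_0^\tau e^{\gamma t}|Z_t|^2dt\Big]<\infty\qquad\text{for all }\gamma<\Gamma .
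\]
This is the class in which the first assertion of \cite[Theorem 2.1]{BQKMS26} states uniqueness. The proof given there uses that $Z$ is bounded, and the theorem should be read with this restriction. Its moment hypothesis is compatible with our setting. Indeed, for $v_0=0$ every $\Gamma<\mu$ is allowed, while the order that it requires stays bounded as $\mu\to\infty$.
\end{rmq}

\begin{proof}
\textbf{A priori bounds -} Fix $\lambda$, and let $\Hr(y)=\lambda$ on $[x-2,x+2]$. Since $G^i\ge-C$, the function $p=(y^i)'$ satisfies $p'\le C(1+x^2)-\frac a2p^2$ there. Hence $p'\le-\frac a4p^2$ wherever $|p|\ge C'(1+|x|)$, and we may assume $C'>4/a$. If $|p|$ exceeded this level at a point of $[x-1,x+1]$, it would blow up within distance $1$: to the left if $p>0$, to the right if $p<0$. So $|p|\le C'(1+|x|)$ on $[x-1,x+1]$. Lemma \ref{lem:local} with $N=1+|x|$ and the equation now give
\begin{equation}\label{eq:apriori}
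|y'(x)|^2+\max_{i,j}e^{y^j(x)-y^i(x)}+|y''(x)|\le C(1+x^2).
\end{equation}
In particular, every solution on $\R$ belongs to $\Cr$ after normalization. Then \eqref{eq:mean} gives $\lambda(y)=\lambda$ and $J(y)=0$, identity \eqref{eq:id} gives $\lambda\ge\lambda_*$, and It\^o's formula gives $D\equiv0$.

\textbf{Existence -} Let $\lambda\ge\lambda_*$, $\overline y=y_*$ and $\underline y=y_*+\sigma(v^2-r^2)$. For $\sigma\ge2\mu/a$,
\[
\Hr^i(\underline y)-\lambda_*=\sigma-2\mu\sigma v^2+2\sigma\beta^iv+2a\sigma^2v^2\ge\sigma-\|\beta\|_\infty^2/a .
\]
For large $\sigma$, Lemma \ref{lem:slab} therefore gives a solution on $(-r,r)$. Its gaps are at most $C_Y$ when the $b^i$ coincide. We normalize it at $v_0$ and let $r\to\infty$. By \eqref{eq:apriori} a subsequence converges locally in $C^1$, and by the equation it converges locally in $C^2$.
\end{proof}

\subsection{The gradient threshold}

Some restriction on the candidates is thus necessary. We measure the effect of a gradient bound by the worst-case errors
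\begin{align*}
\Err_\res(\eps,L)&=\sup\{|\lambda(y)-\lambda_*|:\ y\in\Cr_L,\ J(y)\le\eps^2\},\\
\Err_\pen(\eps,L)&=\sup\{|\lambda(y)-\lambda_*|:\ y\in\Cr_L,\ J(y)+\Pen(y)\le\eps^2\},\\
\Err_\LA(\eps,L)&=\sup\{|\lambda-\lambda_*|:\ y\in\Cr_L,\ |z^i|\le L,\ J_\LA(y,z,\lambda)\le\eps^2\}.
\end{align*}
Statements about $\Err_\LA$ always refer to $d=1$.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{ass} holds. Fix $\ell>0$, and set
\[
L=\ell\sqrt{\log(1/\eps)},\qquad\ell_c=\frac{\sqrt{8\mu}}a .
\]
The following statements hold as $\eps\to0$.
\begin{enumerate}
\item[(i)] If $\ell<\ell_c$, then
\[
\Err_\res(\eps,L)=(\chi+o(1))\,\eps,\qquad\Err_\LA(\eps,L)\le\eps^{1-o(1)} .
\]
Uniformly over the respective candidates, $\|\nabla y-z_*\|\le\eps^{1-o(1)}$ and $\|z-z_*\|\le\eps^{1-o(1)}$.
\item[(ii)] If $\ell\ge\ell_c$, then both $\Err_\res(\eps,L)$ and $\Err_\LA(\eps,L)$ are equal to
\[
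\Big(\frac a2\,\ell(\ell-\ell_c)+o(1)\Big)\log\frac1\eps .
\]
\item[(iii)] One always has $\Err_\pen\le\Err_\res$. If $b^1=\dots=b^I$, then (ii) also holds for $\Err_\pen$.
\end{enumerate}
\end{thm}

The theorem is proved in Sections \ref{s:low}--\ref{s:end}. We first deduce the price of a fixed gradient bound.

\begin{coro}\label{cor:const}
Let $C(L)$ be the smallest constant such that $|\lambda(y)-\lambda_*|\le C(L)\sqrt{J(y)}$ for all $y\in\Cr_L$. Then
\[
\lim_{L\to\infty}\frac{\log C(L)}{L^2}=\frac{a^2}{8\mu}.
\]
\end{coro}

\begin{proof}
For $\ell>\ell_c$, part (ii) with $\eps=e^{-L^2/\ell^2}$ gives $C(L)\ge e^{L^2/\ell^2}$ for large $L$. Now let $\ell<\ell_c$ and $y\in\Cr_L$, with $L$ large. If $\sqrt{J(y)}\le e^{-L^2/\ell^2}$, part (i) gives $|\lambda(y)-\lambda_*|\le(\chi+1)\sqrt{J(y)}$. Otherwise, Lemma \ref{lem:local} with $x=0$ and $N=L$ gives
\[
|\lambda(y)-\lambda_*|\le C\big(L^2+L^{d/2}\sqrt{J(y)}\big)\le C\big(L^2e^{L^2/\ell^2}+L^{d/2}\big)\sqrt{J(y)} .
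\]
Let $\ell\to\ell_c$ in both bounds.
\end{proof}

\begin{rmq}
The theorem describes the sublevel sets of the losses for a fixed model. It does not say that gradient descent reaches the bad candidates. At $\ell=\ell_c$ it only gives an error $o(\log(1/\eps))$. When the $b^i$ differ, we do not claim that $\ell_c$ is optimal for the penalized loss; Proposition \ref{prop:floor} gives a weaker statement for that case.
\end{rmq}

\subsection{Construction above the threshold}\label{s:low}

\begin{prop}\label{prop:low}
Let $\ell>\ell_c$, $0<c_0<\frac a2\ell(\ell-\ell_c)$ and $\lambda=c_0n^2$. There are $\ell'<\ell$ and, for small $\eps$, candidates $\hat y\in\Cr_{\ell'n}$ such that
\[
J(\hat y)=o(\eps^2),\qquad\lambda(\hat y)=\lambda+o(\eps).
\]
If $d=1$, then $J_\LA(\hat y,\hat y',\lambda)=o(\eps^2)$. If $b^1=\dots=b^I$, then $\Pen(\hat y)=0$.
\end{prop}

\begin{proof}
Choose $s>1$ with $c_0<\frac a2\ell(\ell-\sqrt s\,\ell_c)$. Let $r=n\sqrt{2s/\mu}$, so that $\mu r=\frac a2\sqrt s\,\ell_cn$. Let $P$ be the positive root of
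\[
\frac a2P^2-(\mu r+B)P=\lambda+K .
\]
Then $P/n$ has a limit in $(0,\ell)$. We take $\eps$ so small that $\lambda>K$ and $\mu P\ge C_v(1+P)$.

\textbf{Solution on a slab -} Let $p$ solve $\frac12p'=\lambda+K+(\mu r+B)|p|-\frac a2p^2$ with $p(0)=0$. It is odd and increasing, and $|p|<P$. The function $\underline y^i(v)=-\int_{|v_1|}^rp$ is $C^2$, and on $S_r$
\[
\Hr^i(\underline y)=\tfrac12p'+(b^i_1-\mu v_1)p+\tfrac a2p^2+f^i\ge\lambda .
\]
Also $\Hr^i(0)=f^i<\lambda$. Lemma \ref{lem:slab} gives a solution of $\Hr(y)=\lambda$ on $S_r$ such that
\begin{equation}\label{eq:barrier}
-P(r-|v_1|)\le y^i(v)\le0 .
\end{equation}

\textbf{Gradient bound -} We show that $|\nabla y^i|\le P$ by doubling the variables, as in \cite{CIL92}. If this fails, there is $\vartheta\in(0,1)$ such that, for all small $\eta>0$, the function
\[
y^i(v)-\vartheta y^i(v')-P|v-v'|-\eta(|v|^2+|v'|^2)
\]
has a positive maximum over $(v,v',i)$. By \eqref{eq:barrier}, neither maximum point lies on $\partial S_r$. As $y$ is bounded, $\eta v$ and $\eta v'$ tend to $0$ with $\eta$. The first-order conditions give a vector $\xi$ with $|\xi|\le P$ and $\xi\cdot(v-v')=P|v-v'|$, such that
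\[
\nabla y^i(v)=\xi+2\eta v,\qquad\vartheta\nabla y^i(v')=\xi-2\eta v' .
\]
This includes the case $v=v'$. Translating both points together gives $\Delta y^i(v)-\vartheta\Delta y^i(v')\le4d\eta$. Maximality in $i$ gives $G^i(y(v))\le G^i(\vartheta y(v'))$. The difference of the drift terms is at most $-A(v-v')\cdot\xi\le-\mu P|v-v'|$. Hence, as $\eta\to0$,
\[
\Hr^i(y)(v)-\Hr^i(\vartheta y)(v')\le\big(C_v(1+P)-\mu P\big)|v-v'|+o(1)\le o(1).
\]
But $\Hr^i$ is convex, so $\Hr^i(\vartheta y)\le\vartheta\lambda+(1-\vartheta)K$. The left-hand side is then at least $(1-\vartheta)(\lambda-K)>0$, a contradiction.

\textbf{Extension -} Let $|v_1|\le r-1$ and $N=n+|v|$. Lemma \ref{lem:local} and the equation bound $G(y)$ and $\Delta y$ by $CN^2$ on the ball with center $v$ and radius $1/N$. Thus $y(v+\cdot/N)-y(v)$ has bounded gradient and bounded Laplacian on the unit ball, and is locally bounded in $C^{1,1/2}$. By the equation, its Laplacian is then locally bounded in $C^{1/2}$. Schauder's estimate gives $|\nabla^2y(v)|\le CN^2$.

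Let $\pi:\R\to[1-r,r-1]$ be smooth, with $0\le\pi'\le1$, $|\pi''|\le C$, $\pi(t)=t$ for $|t|\le r-2$, and $\pi'(t)=0$ for $|t|\ge r-1$. Define $\hat y(v)=y(\pi(v_1),v_2,\dots,v_d)$, plus the scalar that normalizes it. Then $\hat y\in\Cr_P$. When the $b^i$ coincide, $\Pen(\hat y)=0$ by Lemma \ref{lem:slab}. The residual $R=\Hr(\hat y)-\lambda$ vanishes for $|v_1|\le r-2$, and $|R|\le C(n+|v|)^2$ elsewhere. Therefore
\[
\|R\|^2\lessapprox e^{-\mu(r-2)^2}\lessapprox\eps^{2s}.
\]
Since $s>1$, the claims on $J(\hat y)$ and $\lambda(\hat y)$ follow from \eqref{eq:mean}.

If $d=1$, then $|R|\le Cn^2$ and $D_t=\int_0^tR(V_u)\,du$. We split according to whether $\tau\le n^3$, and use the Cauchy--Schwarz inequality and \eqref{eq:cycle}:
\[
J_\LA\le\e\Big[(1+\tau)\tau\int_0^\tau|R(V_u)|^2du\Big]\le Cn^6\|R\|^2+Cn^4\,\e[\tau^3\ind_{\tau>n^3}].
\]
The last expectation is $O(e^{-cn^3})$, so $J_\LA=o(\eps^2)$.
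\end{proof}

\begin{rmq}\label{rmq:net}
For $d=1$ the candidates can be taken to be networks with hyperbolic tangent activation. Indeed $\hat y'\in C^1_c$ and $\hat y(v)=\hat y(-\infty)+\int\hat y'(u)\ind_{u<v}\,du$. Replace the indicator by $\frac12(1+\tanh k(v-u))$ with $k$ large, and then the integral by a fine Riemann sum. The resulting networks approximate $\hat y,\hat y',\hat y''$ uniformly on $\R$, and the losses converge. We do not bound their width.
\end{rmq}

\subsection{Stability of approximate solutions}\label{s:up}

For $s\in(0,1)$ let $\Or_s=\{U<2sn^2\}$. These ellipsoids carry almost all the mass of $\nu$, and on them a small $L^2(\nu)$ norm still forces a small Lebesgue norm:
\begin{equation}\label{eq:O}
\nu(\Or_s^c)\lessapprox\eps^{2s},\qquad\int_{\Or_s}|g|^2dv\le C\eps^{-2s}\|g\ind_{\Or_s}\|^2 .
\end{equation}
If $s<s'$, the unit neighborhood of $\Or_s$ lies in $\Or_{s'}$ for small $\eps$. The next result is stated on these sets so that it applies to both losses.

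\begin{prop}\label{prop:up}
Along a sequence $\eps\to0$, let $y=y_\eps\in C^2(\R^d;\R^I)$, $\lambda=\lambda_\eps\in\R$ and $R=\Hr(y)-\lambda$. Suppose that for every $s\in(0,1)$
\begin{equation}\label{eq:hyp}
\max_i\sup_{\Or_s}|\nabla y^i|\le(\ell+o(1))\,n,\qquad\|R\ind_{\Or_s}\|\lessapprox\eps .
\end{equation}
Then $\Lambda=\lambda-\lambda_*$ satisfies
\begin{equation}\label{eq:a}
-Cn\le\Lambda\le\Big(\frac a2\,\ell(\ell-\ell_c)_++o(1)\Big)n^2 .
\end{equation}
If $\ell<\ell_c$, then for every $s\in(0,1)$
\begin{equation}\label{eq:b}
\|(\nabla y-z_*)\ind_{\Or_s}\|\lessapprox\eps^s,\qquad|\Lambda+\langle R\ind_{\Or_s},m\rangle|\lessapprox\eps^{2s}.
\end{equation}
\end{prop}

\begin{proof}
Let $w=y-y_*$, shifted by a scalar so that $\max_iw^i(0)=0$. Then $\Nr(w)=\Lambda+R$, and $w$ satisfies the gradient bound in \eqref{eq:hyp}. By \eqref{eq:O},
\begin{equation}\label{eq:leb}
\int_{\Or_s}|R|^2dv\lessapprox\eps^{2-2s}.
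\end{equation}
Lemma \ref{lem:local} with $N=n$ and the gradient bound show that, on each $\Or_s$,
\begin{equation}\label{eq:poly}
|\Lambda|+e^{|w^i-w^j|}+|w^i|\le Cn^2 .
\end{equation}
We also have $\lambda+R^i\ge\Lr y^i-C$. Integrating against a fixed smooth probability density supported in the unit ball gives $\Lambda\ge-Cn$.

\textbf{Comparison with functions of $U$ -} Fix $s\in(0,1)$ and $\phi\in C^2([0,2s])$ such that
\begin{equation}\label{eq:steep}
\phi(0)=0,\qquad\phi'>0,\qquad\sqrt{8\mu s}\,\phi'(2s)>\ell .
\end{equation}
Set $\Phi=n^2\phi(U/n^2)$ and
\[
h=-Av\cdot\nabla\Phi+\frac a2|\nabla\Phi|^2=\frac12\,\phi'\,(a\phi'-1)\,|\nabla U|^2,
\]
where $\phi'$ is evaluated at $U/n^2$. Let $(x,i)$ maximize $w^i-\Phi$ over $\overline{\Or_s}\times\I$. We claim that
\begin{equation}\label{eq:touch}
|\nabla\Phi(x)|\le(\ell+o(1))\,n,\qquad\Lambda\le h(x)+o(n^2).
\end{equation}

Since $|\nabla U|^2\ge4\mu U$, condition \eqref{eq:steep} gives $s'<s$ and $\ell'>\ell$ such that $|\nabla\Phi|\ge\ell'n$ on $\overline{\Or_s}\setminus\Or_{s'}$. On $\partial\Or_s$ the outward normal derivative of $w^i-\Phi$ is therefore negative, so $x$ is interior. Then $\nabla\Phi(x)=\nabla w^i(x)$. This proves the first inequality and shows that $x\in\Or_{s'}$. In particular the ball $\mathcal B$ with center $x$ and radius $1/n$ lies in $\Or_s$.

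The residual is not controlled at the point $x$, so we argue on $\mathcal B$. Let $u=w^i-\Phi$. On $\mathcal B$ we have
\[
|\nabla u|+|\nabla\Phi|+|Av|\le Cn,\qquad|\Delta\Phi|+|h-h(x)|\le C,\qquad w^j-w^i\le C .
\]
The last bound holds because $w^j(x)\le w^i(x)$. The $i$-th equation thus gives
\[
\Lambda-h(x)+R^i\le\tfrac12\Delta u+Cn|\nabla u|+Cn\qquad\text{on }\mathcal B .
\]
Suppose that $\Lambda-h(x)\ge3\gamma n^2$ along a subsequence, for some $\gamma>0$. By Young's inequality there is a constant $M>0$ such that, for large $n$,
\[
\tfrac12\big(\Delta u+M|\nabla u|^2\big)\ge\gamma n^2+R^i .
\]
On the unit ball, set $\psi_n(\xi)=\exp\big(M(u(x+\xi/n)-u(x))\big)$. These functions are uniformly Lipschitz and bounded away from zero. They satisfy $\psi_n\le1=\psi_n(0)$ and
\[
\Delta\psi_n\ge2M\psi_n\big(\gamma+n^{-2}R^i(x+\cdot/n)\big).
\]
By \eqref{eq:leb}, $R^i(x+\cdot/n)\to0$ in $L^2(d\xi)$. A uniform limit $\psi$ of a subsequence therefore satisfies $\Delta\psi\ge2M\gamma\psi>0$ in the sense of distributions, and is maximal at $0$. This contradicts the maximum principle, and \eqref{eq:touch} is proved.

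\textbf{Proof of \eqref{eq:a} -} Take $\phi(t)=\sigma t$ with $a\sigma>\max(1,\ell/(\ell_c\sqrt s))$, so that \eqref{eq:steep} holds. Then $h=\frac a2(1-\frac1{a\sigma})|\nabla\Phi|^2$, and \eqref{eq:touch} gives
\[
\Lambda\le\Big(\frac a2\Big(1-\frac1{a\sigma}\Big)\ell^2+o(1)\Big)n^2 .
\]
Let $s\uparrow1$ and $a\sigma\downarrow\max(1,\ell/\ell_c)$.

\textbf{Upper bound on $w$ -} From now on $\ell<\ell_c$. Fix $s\in(0,1)$ and $\eta\in(0,1/a)$, and choose $s_1\in(s,1)$ with $\ell<\ell_c\sqrt{s_1}$. This inequality allows us to choose $\phi$ satisfying \eqref{eq:steep} at the level $s_1$, with $\phi'<1/a$ on $[0,2s_1]$ and $\phi'=\eta$ on $[0,2s]$. Then $h(x)\le-c|x|^2$. Since $\Lambda\ge-Cn$, \eqref{eq:touch} forces $|x|=o(n)$, and so $w^i(x)-\Phi(x)\le o(n^2)$. By maximality, $w^j\le(2\eta+o(1))n^2$ on $\Or_s$ for all $j$. As $\eta$ is arbitrary,
\begin{equation}\label{eq:flat}
\max_j\sup_{\Or_s}e^{w^j}\lessapprox1\qquad\text{for every }s\in(0,1).
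\end{equation}

\textbf{Energy estimate -} Fix $s<s'<1$. Let $\zeta=\zeta_0(U/n^2)$, where $\zeta_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,2s]$ and to $0$ on $[2s',\infty)$. Then $|\nabla\zeta|\le C/n$ and $|\Lr\zeta|\le C$. Set $\hat w=\zeta w\in C_c^2$ and $\hat R=\Nr(\hat w)-\Lambda$. By \eqref{eq:poly} we have $|\nabla\hat w|\le Cn$ and $\Lr\hat w=\zeta R+O(n^2)$. Hence $|\hat R|\le\zeta|R|+Cn^2$ everywhere, while $\hat R=R$ on $\Or_s$. With \eqref{eq:O}, this gives
\[
\|\hat R\|\lessapprox\eps^s .
\]
Lemma \ref{lem:m} applied to $\hat w$ gives
\begin{equation}\label{eq:E}
\Er:=\langle\Qr(\hat w),m\rangle=\Lambda+\langle\hat R,m\rangle .
\end{equation}

Let $k=\max(1,a)$ and $\Psi=e^{k\hat w}$. Since $k\ge a$ and $e^{kt}-1\ge k(e^t-1)$ for all real $t$, we have $\A\Psi\ge k\Psi\Nr(\hat w)$. As $\Psi-1\in C_c^2$, Lemma \ref{lem:m} gives $\langle\Psi(\Lambda+\hat R),m\rangle\le0$. Set $\bar\Psi=\langle\Psi,m\rangle$, and eliminate $\Lambda$ by \eqref{eq:E}:
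\begin{equation}\label{eq:cov}
\bar\Psi\,\Er\le-\langle(\Psi-\bar\Psi)\hat R,m\rangle\le\|(\Psi-\bar\Psi)m\|\,\|\hat R\| .
\end{equation}
By \eqref{eq:flat}, $\sup\Psi\lessapprox1$. Since $\hat w\ge-Cn$ on the unit ball, also $1/\bar\Psi\lessapprox1$.

Let $g^i=|\nabla\hat w^i|^2+\sum_j|\hat w^j-\hat w^i|^2$ and $X^2=\langle g,1\rangle$. By \eqref{eq:poly} and the inequality $e^t-1-t\ge ct^2/(1+|t|)$, we have $g\le Cn^2$ and $g\le Cn\,\Qr(\hat w)$. Fix $\vartheta\in(0,1)$. H\"older's inequality and the integrability of $1/m$ give
\[
X^2\le\langle g,m\rangle^\vartheta\,\langle g,m^{-\vartheta/(1-\vartheta)}\rangle^{1-\vartheta}\lessapprox\Er^\vartheta .
\]
The Gaussian Poincar\'e inequality and the bound on $\sup\Psi$ give $\|\Psi-\int\Psi^1d\nu\|\lessapprox X$. Since $m\in L^2$, it follows that $\|\Psi-\bar\Psi\|\lessapprox X$. H\"older's inequality and the integrability of $m$ then give $\|(\Psi-\bar\Psi)m\|\lessapprox X^\vartheta$. Inserting these bounds in \eqref{eq:cov} yields $\Er\lessapprox\eps^s\Er^{\vartheta^2/2}$. As $\vartheta$ is arbitrarily close to $1$,
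\[
\Er\lessapprox\eps^{2s},\qquad X\lessapprox\eps^s .
\]
The bound on $X$ is the first half of \eqref{eq:b}. The second half follows from \eqref{eq:E}, because $\|m\ind_{\Or_s^c}\|\lessapprox\eps^s$ and hence $|\langle\hat R\ind_{\Or_s^c},m\rangle|\lessapprox\eps^{2s}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{s:end}

The lower bound in (i) follows from \eqref{eq:sharpchi} with $t=(1-\eta)\eps$ and $\eta$ small. The lower bounds in (ii) and (iii) follow from Proposition \ref{prop:low}. It suffices to prove the upper bounds along an arbitrary sequence of candidates with $\eps\to0$.

\medskip
\textbf{Deep Galerkin residual -} The pair $(y,\lambda(y))$ satisfies \eqref{eq:hyp}, so \eqref{eq:a} gives (ii). Let $\ell<\ell_c$. By \eqref{eq:O}, we have $\|(\nabla y-z_*)\ind_{\Or_s^c}\|\lessapprox\eps^s$ and $|\langle R\ind_{\Or_s^c},m\rangle|\lessapprox\eps^{1+s}$. Since $s<1$ is arbitrary, \eqref{eq:b} gives
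\[
\|\nabla y-z_*\|\lessapprox\eps,\qquad|\lambda(y)-\lambda_*+\langle R,m\rangle|\lessapprox\eps^2 .
\]
Finally $|\langle R,m\rangle|\le\chi\eps$ by Proposition \ref{prop:id}.

\medskip
\textbf{Locally additive loss -} We construct from $(y,z,\lambda)$ a function $\tilde y$ such that $(\tilde y,\lambda)$ satisfies \eqref{eq:hyp}. The function $g=F(\cdot,z)+G(y)$ is continuous and grows at most exponentially. Set $\bar g=\int g\,d\nu\in\R^I$, and define $\tilde y$ by
\[
\tilde y(v_0)=y(v_0),\qquad\tilde y'(v)=2e^{\mu v^2}\int_v^\infty(g(x)-\bar g)e^{-\mu x^2}dx .
\]
Then $\tilde y\in C^2$, $\Lr\tilde y+g=\bar g$, and $\tilde y'$ grows at most exponentially. Put $u=y-\tilde y$ and $\rho=\bar g-\lambda$. It\^o's formula gives
\[
D_t=u(V_t)+\rho t+M_t,\qquad M_t=\int_0^t(\tilde y'-z)(V_r)\,dW_r .
\]
By \eqref{eq:cycle}, $M_{\cdot\wedge\tau}$ is an $L^2$-bounded martingale and $\e|M_\tau|^2=\e[\tau]\|\tilde y'-z\|^2$. Since $u(V_\tau)=0$, we have $\e D_\tau=\rho\,\e[\tau]$. The bound $\e|D_\tau|^2\le\eps^2$ therefore gives
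\begin{equation}\label{eq:LA1}
|\rho|\le C\eps,\qquad\e|M_\tau|^2\le C\eps^2,\qquad\|\tilde y'-z\|\le C\eps .
\end{equation}

By \eqref{eq:LA1} and \eqref{eq:O}, the average of $|\tilde y'|$ over any interval of length $2/n$ in $\Or_s$ is at most $Cn$. As this holds for every $s<1$, Lemma \ref{lem:local} with $R=\rho$ gives $|\lambda|+e^{|y^i-y^j|}\le Cn^2$ on each $\Or_s$. There the equation for $\tilde y$ implies $|\tilde y''|\le Cn|\tilde y'|+Cn^2$. Gronwall's lemma on intervals of length $2/n$ gives
\[
|\tilde y'|\le Cn,\qquad|\tilde y''|+|u|\le Cn^2\qquad\text{on }\Or_s .
\]
We now use the integral term of the loss. By \eqref{eq:cycle} and \eqref{eq:LA1},
\[
\e[\tau]\,\|u\ind_{\Or_s}\|^2\le\e\int_0^{\tau\wedge n^3}|D_t-\rho t-M_t|^2dt+Cn^4\,\e(\tau-n^3)_+\le Cn^3\eps^2 .
\]
On $\Or_s$, the functions $u^i$ and $(|(\tilde y^i)'|-\ell n)_+$ are $Cn^2$-Lipschitz, and their $L^2(dv)$ norms are $\lessapprox\eps^{1-s}$. Hence they tend to zero uniformly. This gives the gradient bound in \eqref{eq:hyp}, and also
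\[
|\Hr(\tilde y)-\lambda|=\big|\rho+F(\cdot,\tilde y')-F(\cdot,z)+G(\tilde y)-G(y)\big|\le|\rho|+Cn|\tilde y'-z|+Cn^2|u|
\]
on $\Or_s$, which gives the residual bound. Now \eqref{eq:a} proves (ii). If $\ell<\ell_c$, then \eqref{eq:b} with $s>1/2$ gives $|\lambda-\lambda_*|\lessapprox\eps$. Together with \eqref{eq:LA1} and \eqref{eq:O}, it also gives $\|z-z_*\|\lessapprox\eps^s$ for every $s<1$. \qed

\section{Regime switching power forward utilities}\label{s:3}

Consider a power utility with exponent $\delta\in(-\infty,0)\cup(0,1)$, market prices of risk $\theta^i$, and no portfolio constraint. By \cite{HLT20}, the forward utility in regime $i$ is $\frac{x^\delta}\delta e^{y_*^i(V_t)-\lambda_*t}$ and the optimal rescaled strategy is $(z^i_*+\theta^i)/(1-\delta)$. The generator has the form of Assumption \ref{ass}, with
\[
a=\frac1{1-\delta},\qquad b^i=a\delta\theta^i,\qquad f^i=\frac{a\delta}2|\theta^i|^2 .
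\]
Theorem \ref{thm:main} thus has a direct financial reading. The critical bound on the hedging demand $z^i/(1-\delta)$ is
\[
2\sqrt{\mu\log(1/\text{loss})},
\]
whatever the risk aversion, the switching rates and the risk premia allowed by Assumption \ref{ass}.

Stocks driven by additional Brownian motions, independent of the factor, enter the PDE only through $f^i$. The condition $b^1=\dots=b^I$ therefore covers markets whose regimes change only the premia of such stocks. For the remaining one-factor markets, the next result bounds the protection that the coupling penalty can give.

\begin{prop}\label{prop:floor}
Let $d=1$ and $\phi^i(v)=\frac1a\int_0^v(\mu x-b^i(x))\,dx$. There are $y_k\in\Cr$, each with compactly supported derivative, such that
\[
\lambda(y_k)\to\infty,\qquad J(y_k)\to0,\qquad\Pen(y_k)\to\Pen(\phi).
\]
\end{prop}

\begin{proof}
The function $\phi'$ is Lipschitz, so $\Hr(\phi)$ is defined almost everywhere. It grows at most exponentially. Given $\eta>0$, choose $\psi$ with $\psi'\in C_c^\infty$ and $\|\Hr(\phi)+a\psi'\|<\eta$. For $P\ge1$ let $y_P(v)=Pv+\phi(v)+\psi(v)/P$. By the choice of $\phi$ the terms of order $P$ cancel, and
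\[
\Hr(y_P)=\frac a2P^2+\Hr(\phi+\psi/P)+a\psi' .
\]
By dominated convergence, $\|\Hr(y_P)-\frac a2P^2\|<\eta$ and $|\Pen(y_P)-\Pen(\phi)|<\eta$ for all large $P$. Fix such a $P>1/\eta$. Compose $y_P$ with the map $\pi$ from the proof of Proposition \ref{prop:low}, for a large $r$, then mollify at a small scale and normalize. Both strict inequalities persist, again by dominated convergence. We conclude by \eqref{eq:mean}, letting $\eta\to0$.
\end{proof}

\begin{exe}
Take the two-regime market of \cite[Section 4.2]{BQKMS26} with $\delta=-1$ and unscaled switching rates, for which Table 4 there gives $C_Y=1.22$. In the original variable, the factor has volatility $0.8$ and a centered Gaussian invariant law with variance $0.64/3$. The premia are $0.4+0.2v$ and $-0.1+0.05v$, truncated at $\pm1$. Then
\[
\phi^1-\phi^2=\frac1{0.8}\int_0^v(\theta^1-\theta^2),
\]
which equals $(0.5v+0.075v^2)/0.8$ on $[-7,3]$. The excess $(|\phi^1-\phi^2|-C_Y)_+$ vanishes on $[-7,1.57]$. At $v=1.57+t$ it is at most $0.93t+0.1t^2$, and at $v=-7-t$ it is at most $t$. A Gaussian tail estimate gives $\Pen(\phi)<3\cdot10^{-5}$.

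By Proposition \ref{prop:floor} and Remark \ref{rmq:net}, this market admits networks whose full DGM loss is below $3\cdot10^{-5}$ and whose estimated ergodic cost is arbitrarily large. For comparison, the mean squared residuals reported for the trained networks are about $8\cdot10^{-4}$. This does not suggest that the reported costs are wrong. It shows that a loss of this size does not by itself certify them.
\end{exe}

\appendix
\section{Proof of Lemma \ref{lem:m}}\label{app}

For one regime, high integrability of the invariant density is known; see \cite{BKS21} and the references there. To treat $m$ and $1/m$ together, with switching, we use the time-shifted Girsanov argument of Mattingly and Suidan \cite{MS05}.

\medskip
\textbf{Stationary process -} Let $0<\underline c\le c^{ij}\le\overline c$. We realize the switching diffusion $(X,\alpha)$ generated by $\A$ with a Brownian motion $W$ and independent unit-intensity Poisson measures $N^j(dt,du)$, $u\in[0,\overline c]$. The diffusion solves $dX_t=(-AX_t+\beta_t)dt+dW_t$, where $\beta_t=\beta^{\alpha_t}(X_t)$. At an atom $(t,u)$ of $N^j$, the regime moves from $i\ne j$ to $j$ if $u\le c^{ij}(X_t)$. This process is Feller \cite[Chapter 2]{YZ10}, and $\A|v|^2\le C-\mu|v|^2$. By the Krylov--Bogolyubov theorem it has an invariant probability, which annihilates $\A(C_c^2)$. We take a stationary version on $(-\infty,0]$.

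\medskip
\textbf{Integrability -} The process $\gamma_t=2e^{At}\beta_{2t}$ is adapted, because $2t\le t$. It satisfies $\int_{-\infty}^0|\gamma_t|^2dt\le2\|\beta\|_\infty^2/\mu$, and a change of variable gives
\[
X_0=\int_{-\infty}^0e^{At}(dW_t+\beta_t\,dt)=\int_{-\infty}^0e^{At}(dW_t+\gamma_t\,dt).
\]
Let $d\mathbb Q=\Theta\,d\mathbb P$, where $\Theta=\exp(-\int\gamma\cdot dW-\frac12\int|\gamma|^2dt)$. Both $\Theta$ and $1/\Theta$ have moments of all orders. Under $\mathbb Q$, the increments $dW+\gamma\,dt$ are Brownian, and the $N^j$ are still Poisson measures, independent of these increments. So $X_0$ has law $\nu$ and is independent of the $N^j$.

Consider the event that the only atom in the time interval $[-1,0]$ is an atom of $N^j$ with $u\le\underline c$. It has positive probability and forces $\alpha_0=j$. Hence, for every Borel set $S$,
\[
c\,\nu(S)\le\mathbb Q(X_0\in S,\alpha_0=j)\le\nu(S).
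\]
Thus $\mathbb P(X_0\in dv,\alpha_0=j)=m^j(v)\nu(dv)$ with $m^j>0$. By H\"older's inequality, for every $\vartheta\in(0,1)$,
\[
\int_Sm^jd\nu\le C_\vartheta\,\nu(S)^\vartheta,\qquad\nu(S)\le C_\vartheta\Big(\int_Sm^jd\nu\Big)^\vartheta .
\]
Taking $S=\{m^j>t\}$ and $S=\{m^j<1/t\}$ shows that the measures of these sets decay faster than any power of $t$. This gives the integrability of $m^j$ and $1/m^j$. Moreover $\sum_jm^j(X_0)=\e_{\mathbb Q}[\Theta^{-1}\mid X_0]$, so
\[
\chi^2=\|m\|^2-1/I\le\e_{\mathbb Q}[\Theta^{-2}]\le\exp(2\|\beta\|_\infty^2/\mu).
\]

\medskip
\textbf{Range of $\A$ -} Let $\mathcal D$ be the domain of the self-adjoint operator $\Lr$ in $L^2$. The space $C_c^\infty$ is a core, and the Hermite expansion shows that $\mathcal D$ embeds compactly in $H^1(\nu)$. So $\A:\mathcal D\to L^2$ is a compact perturbation of the isomorphism $\Lr-1$, and is Fredholm of index zero. Its range is the closure of $\A(C_c^2)$ and is orthogonal to $m$. It remains to show that its kernel consists of the scalars.

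Let $\A\phi=0$, and let $\phi_k\in C_c^\infty$ converge to $\phi$ in $\mathcal D$. Put $H(t)=\sqrt{1+t^2}-1$. Then $\A H(\phi_k)=H'(\phi_k)\A\phi_k+r_k$, where
\[
r^i_k=\tfrac12H''(\phi^i_k)|\nabla\phi^i_k|^2+\sum_{j\ne i}c^{ij}\big(H(\phi^j_k)-H(\phi^i_k)-H'(\phi^i_k)(\phi^j_k-\phi^i_k)\big)\ge0 .
\]
Since $\langle\A H(\phi_k),m\rangle=0$ and $|H'|\le1$, we get $\langle r_k,m\rangle\le\|\A\phi_k\|\,\|m\|\to0$. By Fatou's lemma along a subsequence and the strict convexity of $H$, we have $\nabla\phi^i=0$ and $\phi^i=\phi^j$ almost everywhere. \qed

\end{document}
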